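\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\mm}{\mathbf m}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Critical Growth Rate of Target Update Frequencies\\ in Wide Q-Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tabular Q-learning, a geometrically increasing target update frequency (TUF) removes a logarithm from the known sample complexity bound. We show that for infinitely wide Q-networks the growth of the TUF decides between convergence and divergence, and we determine the critical growth ratio up to a constant factor. For a two-layer ReLU network on a $d$-dimensional state space, $d\ge2$, and the class of $L$-Lipschitz Markov decision processes, this ratio is of order $L^{d+1}$. Above it, warm-started SGD with a target network converges uniformly to $Q^*$ on every problem of the class. This holds under off-policy sampling and needs no projection, truncation or regularization. Below it, a single smooth control problem causes exponential divergence for all nondecreasing schedules with a sufficiently long first cycle. These include all large constant TUFs and the geometric schedule derived for the tabular case. The divergence is driven by the Gibbs overshoot of early-stopped regression, which the Bellman maximum feeds back into the targets.
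\end{abstract}

\section{Introduction}

Deep Q-learning fits a network to regression targets that are computed from a frozen copy of the same network \cite{mnih}. The copy is renewed after $K$ gradient steps. Following Weissmann, Aach, Wille, Kassing and D\"oring \cite{weissmann}, we call $K$ the target update frequency (TUF), so that a large TUF means a long cycle. These authors regard each cycle as an inexact application of the Bellman optimality operator $T^*$ and let the TUF $K_n$ depend on the cycle $n$. For tables, optimizing their error bound leads to the schedule $K_n\propto\gamma^{-2n/3}$, which saves a logarithmic factor over the bound for the best constant TUF.

Target networks, however, were introduced to prevent divergence under function approximation, a problem that tables do not have. For this purpose, finite-dimensional theory suggests a simple rule: if exact fitting is stable, a large enough constant TUF is stable too \cite{fellows,che,lee26}. An infinitely wide network can approximate every continuous target, and exact fitting is value iteration. One may therefore expect the rule to apply.

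\medskip
\emph{Does a large constant TUF stabilize a wide Q-network, and if not, how fast must the TUF grow?}
\medskip

We show that the rule fails and find the order of the required growth ratio. The size of a cycle is measured by its \emph{training time} $t_n$, the sum of its step sizes divided by the number of actions. For step sizes that are constant or decay polynomially in $n$, the sequences $t_n$ and $K_n$ have the same exponential rate.

\begin{theorem}[Informal]\label{thm:informal}
Consider Q-learning with a target network, SGD with small step sizes, and one infinitely wide two-layer ReLU network per action on the $d$-dimensional torus, $d\ge2$. There are constants $c,C>0$ and $\gamma_0<1$, depending only on $d$ and the coverage of the sampling distribution, such that the following holds.
\begin{enumerate}
\item If $\liminf_n t_n^{1/n}>CL^{d+1}$ and the step sizes tend to zero, then $\E\|Q_n-Q^*\|_\infty\to0$ for every $L$-Lipschitz problem, every discount factor and every Lipschitz initialization.
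\item For all large $L$ and all $\gamma\ge\gamma_0$ there is a smooth $L$-Lipschitz problem with the following property under uniform sampling. Whenever $t_0$ is large and $1\le t_{n+1}/t_n\le cL^{d+1}$ for all $n$, there are initializations arbitrarily close to $Q^*$ from which $\E\|Q_n-Q^*\|_\infty\to\infty$ exponentially fast.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:conv} and~\ref{thm:div}. They cover kernels whose spectrum decays like $|\omega|^{-\beta}$, for which the critical ratio has order $L^\beta$. The threshold reflects two competing effects.

(i) A cycle with training time $t$ resolves features of width about $t^{-1/\beta}$. A Bellman update can shrink the features of a value function by a factor $L$. To keep pace, training time must increase by a factor of order $L^\beta$ per cycle.

(ii) If it does not, a target can look like a jump at the resolution of the inner loop. The fit then overshoots by a fixed fraction of the jump, however large $t$ is. The maximum over actions can turn this overshoot into the height of a later jump.

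\begin{remark}
The tabular ratio $\gamma^{-2/3}$ depends on the discount factor and tends to one as $\gamma\to1$. The ratio in Theorem~\ref{thm:informal} depends on the expansion of the dynamics and the spectrum of the network.
\end{remark}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} describes the algorithm. Sections~\ref{sec:conv} and~\ref{sec:div} treat convergence and divergence. Section~\ref{sec:future} discusses the scope of the results. The longer proofs are in the appendix.

\section{Related work}\label{sec:related}

Tabular Q-learning with a constant TUF was analyzed in \cite{leehe}. Increasing schedules were derived in \cite{weissmann} and extended to Markovian sampling in \cite{wille}. From \cite{weissmann} we take the question of how the TUF should grow and the division of the analysis into an outer and an inner loop.

With finitely many parameters, long constant cycles inherit stability from the fully fitted iteration under suitable conditions \cite{fellows,lee26}. The closest result to ours is that of Che et al.\ \cite{che}. For overparameterized linear models on finite state spaces with full coverage, they prove convergence of expected TD updates for all sufficiently large constant TUFs, and they also treat control. Their bound on the TUF involves the smallest eigenvalue of a Gram matrix. Theorem~\ref{thm:div} shows that the corresponding conclusion for control is false on continuous state spaces. Other guarantees add regularization and projections \cite{zhang} or truncation \cite{chen}. For neural networks, \cite{cai,xu} use projections and a condition that ties the sampling distribution to the greedy policies. The main theorem of \cite{fan} assumes exact regression and a smoothness class containing the Bellman updates. Theorem~\ref{thm:conv} needs none of these assumptions, and it allows the H\"older norms of the targets to grow exponentially.

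Classical divergence examples use specially chosen features \cite{baird,tvr}. It is well known that regression can expand the supremum norm \cite{gordon} and that maximization turns approximation errors into overestimation \cite{thrun}. Our example combines these two ideas for a standard universal kernel. The neural tangent kernel \cite{jacot} was used to study divergence in \cite{achiam}. That Bellman updates create high frequencies, which networks learn slowly, was observed in \cite{dong,yang}. To our knowledge, a critical growth ratio for the TUF has not been established before.

\section{Preliminaries: from tables to wide networks}\label{sec:prelim}

\paragraph{Basics:} The state space is $\cS=(\R/2\pi\Z)^d$ with $d\ge2$ and normalized Lebesgue measure $ds$. The action space $\cA$ is finite, and $\gamma\in(0,1)$. Transitions may lead to a terminal state $\dagger$, at which all value functions vanish. Let $\dist$ be the geodesic distance truncated at $1$, and put $\dist(s,\dagger)=1$. Rewards are bounded in modulus by $r_{\max}\le1$ and have mean $r(s,a)$. For $L\ge1$, a Markov decision process (MDP) is \emph{$L$-Lipschitz} if
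\[
|r(s,a)-r(s',a)|\le L\dist(s,s'),\qquad \mathcal W_1\big(P(\cdot|s,a),P(\cdot|s',a)\big)\le L\dist(s,s'),
\]
where $\mathcal W_1$ is the Wasserstein distance. Deterministic dynamics are allowed. With $V=\max_aQ(\cdot,a)$, the operator $T^*Q=r+\gamma PV$ is a $\gamma$-contraction on the continuous functions. Its fixed point is $Q^*$.

\paragraph{Wide networks and target freezing:} In the neural tangent limit, a gradient step at a state $s_0$ changes the output of a network by a multiple of a fixed kernel $\kappa(\cdot-s_0)$ \cite{jacot}. We work directly in this limit, with one network per action. Cycle $n$ starts from $Q_n^{(0)}=Q_n$, draws transitions $(s_{n,k},a_{n,k},r_{n,k},s'_{n,k})$ for $0\le k<K_n$, and computes
\begin{equation}\label{eq:alg}
\begin{split}
\delta_{n,k}&=r_{n,k}+\gamma V_n(s'_{n,k})-Q_n^{(k)}(s_{n,k},a_{n,k}),\qquad V_n=\max_aQ_n(\cdot,a),\\
Q_n^{(k+1)}(s,a)&=Q_n^{(k)}(s,a)+\alpha_n^{(k)}\,\one_{\{a=a_{n,k}\}}\,\kappa(s-s_{n,k})\,\delta_{n,k}.
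\end{split}
\end{equation}
The next target network is $Q_{n+1}=Q_n^{(K_n)}$. We write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.

\begin{assumption}\label{ass}
The following conditions are in force throughout.
\begin{itemize}
\item Kernel: $\kappa(x)=\sum_{\omega\in\Z^d}\lambda(\omega)e^{i\omega\cdot x}$, where $\lambda$ is smooth and even on $\R^d$. For some $\beta>d$ and $c>0$ we have $\lambda(\omega)\ge c\langle\omega\rangle^{-\beta}$, and $|\partial^\mm\lambda(\omega)|\le C_\mm\langle\omega\rangle^{-\beta-|\mm|}$ for all multi-indices $\mm$.
\item Coverage: each pair $(s_{n,k},a_{n,k})$ is drawn independently of the past with law $\mu(s,a)\,ds/|\cA|$. For some $\xi>0$ we have $\xi\le\mu\le1/\xi$, and $\mu$ is $1/\xi$-Lipschitz in $s$. Uniform sampling means $\mu\equiv1$.
\item Step sizes: they are deterministic and lie in $(0,1/(2\Lambda)]$, where $\Lambda=\max\{1,\kappa(0)/\xi,\sup\lambda\}$.
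\end{itemize}
\end{assumption}

The tangent kernel of a two-layer ReLU network satisfies the first condition with $\beta=d+1$, see Appendix~\ref{app:ntk}. Periodic Mat\'ern kernels are further examples.

\paragraph{The cyclic view:} The training time and the largest step size of cycle $n$ are
\[
t_n=\frac1{|\cA|}\sum_{k<K_n}\alpha_n^{(k)},\qquad \bar\alpha_n=\max_{k<K_n}\alpha_n^{(k)}.
\]
Let $\Sigma_af=\int\kappa(\cdot-s)f(s)\mu(s,a)\,ds$, and let $R_n$ act on the component $Q(\cdot,a)$ as $\prod_{k<K_n}(I-\alpha_n^{(k)}\Sigma_a/|\cA|)$. Let $\cF_n$ contain all samples before cycle $n$. Taking conditional expectations in \eqref{eq:alg} gives
\begin{equation}\label{eq:cycle}
Q_{n+1}=R_nQ_n+(I-R_n)T^*Q_n+N_n,\qquad \E[N_n\mid\cF_n]=0.
\end{equation}
We fix $\eta=\min\{1,\beta-d\}/5$ and use the H\"older norm
\[
\|f\|_\eta=\max\Big\{\|f\|_\infty,\ \sup_{s\ne s'}\frac{|f(s)-f(s')|}{\dist(s,s')^\eta}\Big\}.
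\]
For functions on $\cS\times\cA$, norms include a maximum over the actions.

\section{Convergence analysis}\label{sec:conv}

\subsection{Outer loop analysis}

The accuracy of the inner loop depends on the regularity of its target, so we track the H\"older norm along with the error. The next result applies to any optimizer.

\begin{proposition}[Approximate contraction with loss of regularity]\label{prop:outer}
Let the MDP be $L$-Lipschitz and $\|Q_0\|_\eta<\infty$. Suppose that, for some $C_0\ge1$ and $\varepsilon_n\ge0$,
\begin{align*}
\E\big[\|Q_{n+1}\|_\eta\mid\cF_n\big]&\le C_0\big(1+\|Q_n\|_\eta+\|T^*Q_n\|_\eta\big),\\
\E\big[\|Q_{n+1}-T^*Q_n\|_\infty\mid\cF_n\big]&\le C_0t_n^{-\eta/\beta}\big(\|Q_n\|_\eta+\|T^*Q_n\|_\eta\big)+\varepsilon_n\big(1+\|Q_n\|_\infty\big).
\end{align*}
Put $\rho_+=(2C_0)^{\beta/\eta}L^\beta$ and $e_n=\E\|Q_n-Q^*\|_\infty$. Then, with $C'$ independent of $n$ and of the schedule,
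\begin{equation}\label{eq:outer}
e_{n+1}\le\gamma e_n+C'(\rho_+^n/t_n)^{\eta/\beta}+C'\varepsilon_n(1+e_n).
\end{equation}
\end{proposition}

\begin{proof}
We first use the standard propagation of regularity in Lipschitz MDPs, compare \cite{hinderer}. On $\cS\cup\{\dagger\}$ we have $|V(x)-V(x')|\le\|Q\|_\eta\dist(x,x')^\eta$. An optimal coupling and Jensen's inequality give $\|T^*Q\|_\eta\le L+L^\eta\|Q\|_\eta$. The first hypothesis now yields
\[
\E\|Q_{n+1}\|_\eta\le2C_0L^\eta\,\E\|Q_n\|_\eta+2C_0L.
\]
Hence $\E\|Q_n\|_\eta+\E\|T^*Q_n\|_\eta$ is at most a constant times $(2C_0L^\eta)^n=\rho_+^{n\eta/\beta}$. Insert this into the second hypothesis, and use $\|T^*Q_n-Q^*\|_\infty\le\gamma\|Q_n-Q^*\|_\infty$ and $\|Q^*\|_\infty\le(1-\gamma)^{-1}$.
\end{proof}

\subsection{Inner loop: bias and noise of kernel SGD}

The constant $C_0$ is raised to the power $n$ in this argument. It is therefore essential that the following bounds do not deteriorate with the length of the cycle.

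\begin{theorem}[Inner loop bounds]\label{thm:inner}
\begin{enumerate}
\item[(i)] There is $C=C(\kappa,\xi)$ such that every product $R=\prod_l(I-\epsilon_l\Sigma_a)$ with $0<\epsilon_l\le1/(2\Lambda)$ and $t=\sum_l\epsilon_l$ satisfies
\[
\|Rf\|_\infty\le C\|f\|_\infty,\qquad\|Rf\|_\eta\le C\|f\|_\eta,\qquad\|Rf\|_\infty\le Ct^{-\eta/\beta}\|f\|_\eta.
\]
\item[(ii)] Let $p=2d/\eta$. There are $\alpha_*,C_1>0$, depending only on $\kappa,\xi,|\cA|$, such that $\bar\alpha_n\le\alpha_*$ implies
\[
\E\big[\|N_n\|_\eta^p\mid\cF_n\big]^{1/p}\le C_1\sqrt{\bar\alpha_n}\,\big(r_{\max}+\|Q_n\|_\infty\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:inner}.

\subsection{Almost sure convergence}

\begin{theorem}[Fast geometric growth suffices]\label{thm:conv}
There are $C_+=C_+(\kappa,\xi)$ and $\alpha_*=\alpha_*(\kappa,\xi,|\cA|)>0$ with the following property. Let the MDP be $L$-Lipschitz, let $Q_0$ be Lipschitz, and suppose that
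\[
\liminf_{n\to\infty}t_n^{1/n}>C_+L^\beta,\qquad\bar\alpha_n\le\alpha_*,\qquad\bar\alpha_n\to0.
\]
Then $\E\|Q_n-Q^*\|_\infty\to0$. If also $\sum_n\sqrt{\bar\alpha_n}<\infty$, then $\|Q_n-Q^*\|_\infty\to0$ almost surely.
\end{theorem}

\begin{proof}
Decrease $\alpha_*$ so that $C_1\sqrt{\alpha_*}\le1$. By \eqref{eq:cycle}, $Q_{n+1}-T^*Q_n=R_n(Q_n-T^*Q_n)+N_n$. Theorem~\ref{thm:inner} thus verifies the hypotheses of Proposition~\ref{prop:outer} with $C_0=C+1$ and $\varepsilon_n=C_1\sqrt{\bar\alpha_n}$. Set $C_+=(2C_0)^{\beta/\eta}$. The middle term of \eqref{eq:outer} decays geometrically, and the coefficient $\gamma+C'\varepsilon_n$ of $e_n$ is eventually below $(1+\gamma)/2$. So $e_n\to0$. If $\sum_n\varepsilon_n<\infty$, then $\sum_ne_n<\infty$, which gives almost sure convergence.
\end{proof}

\begin{remark}
The schedule $t_n=n!$ works for all Lipschitz MDPs without knowledge of $L$. If $L$ is known, take $\alpha_n^{(k)}=\alpha_*\gamma^{2n}$ and $t_n$ of order $(\rho_+\gamma^{-\beta/\eta})^n$. Then \eqref{eq:outer} gives $e_n=\mathcal O(n\gamma^n)$, while $\sum_{j<n}K_j$ grows geometrically. For a fixed problem, the sample complexity is therefore polynomial in the inverse accuracy.
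\end{remark}

\section{Limits of TUF design}\label{sec:div}

We now show that the ratio $L^\beta$ cannot be lowered by more than a constant factor.

\begin{theorem}[Slower growth diverges]\label{thm:div}
There are $c_->0$, $\gamma_0<1$ and $m\in\mathbb N$, depending only on $\kappa$, with the following property. For every $L$ with $c_-L^\beta\ge1$ and every $\gamma\in[\gamma_0,1)$ there are $\alpha_*>0$ and an $L$-Lipschitz MDP with zero rewards, hence $Q^*=0$, whose transition operator maps $C^\infty$ to $C^\infty$. On this MDP, under uniform sampling, consider any schedule with
\[
t_0\ge L^{4\beta},\qquad1\le t_{n+1}/t_n\le c_-L^\beta,\qquad\bar\alpha_n\le\alpha_*\qquad(n\ge0).
\]
There is a smooth function $\Psi$ with $\|\Psi\|_\infty=1$, depending on the schedule only through $t_0$, such that for $Q_0=\varepsilon\Psi$ with any $\varepsilon>0$,
\begin{equation}\label{eq:div}
\mathbb P\Big(\|Q_j\|_\infty\ge\frac{\varepsilon}{16}\,2^{j/m}\ \text{ for all }j\le n\Big)\ge\prod_{j<n}(1-\bar\alpha_j^2)\qquad(n\ge0).
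\end{equation}
Moreover, $\E\|Q_n-Q^*\|_\infty\ge\frac\varepsilon{16}2^{n/(2m)}$, and $\|Q_n\|_\infty\to\infty$ with probability at least $1-\sum_n\bar\alpha_n^2$.
\end{theorem}

For large $L$ and a small constant step size, one MDP thus defeats all large constant TUFs. It also defeats $K_n=K_0(n+1)$ and the schedule $K_n=\lceil K_0\gamma^{-2n/3}\rceil$ of \cite{weissmann}, for all large $K_0$. The proof also applies with $N_n=0$, so the divergence is not caused by sampling noise.

\paragraph{The control problem.}
The construction uses a small angle $\phi$ and a large number $M$, both depending only on $\kappa$, and a gain $b\ge M^3$. Put $\theta=\phi^3$. Only the first two coordinates of the state matter, and we identify $\R^2$ with $\mathbb C$. Fix a smooth $\chi:\R^2\to[0,1]$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. Let $\zeta$ be a complex random variable with a smooth density supported in $\{|\zeta-1|\le\theta/2\}$. Let $D_x$ be the rotation by the angle $x$, followed by $\operatorname{diag}(M,1)$.

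The discs of radius $2$ around $\pp=(0,0)$ and $\qq=(\pi,\pi)$ are disjoint. Suppose the state has displacement $y$ from the center of one of them. To \emph{move with a matrix $A$ to $\pp$} means to draw $z=\zeta Ay$ and go to $(\pp+z,0,\dots,0)$ with probability $\chi(y)\chi(z)$, and to $\dagger$ otherwise. Moves to $\qq$ are defined in the same way. The actions are as follows.
\begin{center}
\begin{tabular}{l|l|l}
action & in the disc around $\pp$ & in the disc around $\qq$\\ \hline
read$(u,x)$ & move with $bI$ to $\qq$ & move with $uD_x$ to $\pp$\\
hold$(x)$ & move with $bI$ to $\qq$ & move with $bD_x$ to $\qq$\\
stop & go to $\dagger$ & go to $\dagger$
\end{tabular}
\end{center}
Here $u$ and $x$ range over finite grids of mesh at most $b^{-6}$ in $[-b,b]$ and $[-\phi-\theta,\phi+\theta]$. Outside the two discs, every action leads to $\dagger$. Apart from smooth termination, the dynamics in each disc are linear with a small multiplicative noise.

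Near $\qq$, maximizing over the read actions spreads the largest value found near $\pp$ over a thin double cone of half-angle $\phi$. Values outside the cone stay low. The hold actions preserve this plateau for one more cycle. Near $\pp$, the target is the plateau compressed by the factor $b$, which makes its edges sharp at the resolution of the inner loop. The fit overshoots at these edges, and the overshoot is read again. Appendix~\ref{app:div} makes this precise. The main difficulty is the warm start, through which all earlier targets influence the current fit.

\section{Contributions and future work}\label{sec:future}

We proved that the growth ratio of the TUF governs the worst-case stability of wide Q-networks, and that its critical order over $L$-Lipschitz problems is $L^\beta$. Above the threshold, target freezing alone gives global uniform convergence from off-policy data. Below it, a universal kernel, uniform coverage and smooth dynamics do not prevent divergence.

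The results have limits that suggest further work. (i) They concern the infinite-width kernel regime with independent samples. Feature learning, replay buffers and adaptive optimizers are not covered. (ii) Theorem~\ref{thm:div} treats nondecreasing schedules with bounded ratios and a long first cycle, and its initialization depends on $t_0$. We do not treat short cycles or slowly growing schedules with rare large jumps. (iii) We have not optimized $c_-$, $C_+$, $\gamma_0$ or the number of actions. It would be useful to find the critical ratio of an individual MDP, and to decide whether the accuracy-triggered updates proposed in \cite{weissmann} can adapt to it.

\begin{thebibliography}{99}\small
\bibitem{achiam} J. Achiam, E. Knight and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.
\bibitem{baird} L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
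\bibitem{bietti} A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.
\bibitem{cai} Q. Cai, Z. Yang, J. D. Lee and Z. Wang. Neural temporal-difference learning converges to global optima. NeurIPS, 2019.
\bibitem{che} F. Che et al. Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. ICML, 2024.
\bibitem{chen} Z. Chen, J. P. Clarke and S. T. Maguluri. Target network and truncation overcome the deadly triad in Q-learning. arXiv:2203.02628, 2022.
\bibitem{dong} K. Dong, Y. Luo, T. Yu, C. Finn and T. Ma. On the expressivity of neural networks for deep reinforcement learning. ICML, 2020.
\bibitem{fan} J. Fan, Z. Wang, Y. Xie and Z. Yang. A theoretical analysis of deep Q-learning. L4DC, 2020.
\bibitem{fellows} M. Fellows, M. J. A. Smith and S. Whiteson. Why target networks stabilise temporal difference methods. ICML, 2023.
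\bibitem{gordon} G. J. Gordon. Stable function approximation in dynamic programming. ICML, 1995.
\bibitem{hall} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{hinderer} K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. \emph{Math. Methods Oper. Res.} 62, 2005.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{lee26} D. Lee. Target updates may stabilize linear Q-learning: periodic and soft dynamics. arXiv:2606.02645, 2026.
\bibitem{leehe} D. Lee and N. He. Periodic Q-learning. L4DC, 2020.
\bibitem{mnih} V. Mnih et al. Human-level control through deep reinforcement learning. \emph{Nature} 518, 2015.
\bibitem{revuz} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
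\bibitem{thrun} S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. Connectionist Models Summer School, 1993.
\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning} 22, 1996.
\bibitem{weissmann} S. Weissmann, T. Aach, B. Wille, S. Kassing and L. D\"oring. The role of target update frequencies in Q-learning. arXiv:2602.03911, 2026.
\bibitem{wille} B. Wille, S. Weissmann, T. Aach, S. Kassing and L. D\"oring. On target update schedules in Q-learning under independent and Markovian sampling. arXiv:2612.27450, 2026.
\bibitem{xu} P. Xu and Q. Gu. A finite-time analysis of Q-learning with neural network function approximation. ICML, 2020.
\bibitem{yang} G. Yang, A. Ajay and P. Agrawal. Overcoming the spectral bias of neural value approximation. ICLR, 2022.
\bibitem{zhang} S. Zhang, H. Yao and S. Whiteson. Breaking the deadly triad with a target network. ICML, 2021.
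\end{thebibliography}

\appendix

\section{Kernel details}

\subsection{The ReLU tangent kernel}\label{app:ntk}

Feed the network the unit vector $(1,\cos s_1,\sin s_1,\dots,\cos s_d,\sin s_d)/\sqrt{d+1}$. Two states with difference $x$ have inner product $u=(1+\sum_i\cos x_i)/(d+1)>-1$. The tangent kernel of the two-layer ReLU network is \cite{bietti}
\[
\kappa=\pi^{-1}\big(2u(\pi-\arccos u)+\sqrt{1-u^2}\big).
\]
This equals $2u-f(u)\sqrt{1-u}$, where $f$ is analytic near $(-1,1]$ and $f(1)=\sqrt2/\pi$. Thus $\kappa$ is smooth away from $0$. Near $0$ it equals $2u-c|x|+\kappa_1(x)$, with $c>0$ and $|\partial^\mm\kappa_1(x)|\le C_\mm|x|^{3-|\mm|}$.

Multiply $\kappa$ by a nonnegative even test function that equals $1$ near $0$ and whose $2\pi\Z^d$-translates sum to one. Let $\lambda$ be $(2\pi)^{-d}$ times the Fourier transform of the product. On $\Z^d$ it gives the Fourier coefficients of $\kappa$. At infinity, the term $-c|x|$ contributes $c'|\omega|^{-d-1}$ with $c'>0$, up to a rapidly decreasing function. A dyadic decomposition in $|x|$ shows that the contribution of $\kappa_1$ has derivatives of size $\mathcal O(|\omega|^{-d-3-|\mm|})$. This proves the upper bounds of Assumption~\ref{ass} with $\beta=d+1$, and the lower bound for large $|\omega|$.

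Next, $\pi\kappa=1+\pi u+u\arcsin u+\int_0^u\arcsin v\,dv$ is a power series with nonnegative coefficients, and all even coefficients are positive. The Fourier coefficients of $u^j$ are nonnegative, and positive for $|\omega|_1\le j$. Hence $\lambda>0$ on $\Z^d$. Adding a large multiple of $\sum_i\sin^2(\pi\omega_i)$, smoothly cut off outside a large ball, makes $\lambda$ positive everywhere without changing it on $\Z^d$.

\subsection{Early stopping as a smoothing operation}

We regard functions on $\cS$ as periodic functions on $\R^d$. Let $\Sigma$ be the Fourier multiplier with symbol $\lambda$, which is $\Sigma_a$ under uniform sampling. A \emph{product of length $t$} is an operator $R=\prod_l(I-\epsilon_l\Sigma)$ with $0<\epsilon_l\le1/(2\Lambda)$ and $\sum_l\epsilon_l=t$. Its symbol satisfies
\begin{equation}\label{eq:symbol}
e^{-2t\lambda(\omega)}\le R(\omega)\le e^{-t\lambda(\omega)}.
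\end{equation}
A \emph{smoother of bandwidth $k\ge1$ and size $c$} is a convolution on $\R^d$ whose kernel $w$ satisfies
\[
|w(x)|\le ck^d(1+k|x|)^{-d-2},\qquad\|\nabla w\|_{L^1}\le ck.
\]

\begin{lemma}\label{lem:smoother}
\begin{enumerate}
\item[(i)] Let $R',R''$ be products of lengths $t',t''$ with $t=t'+t''\ge1$. Suppose $t'=0$ or $t'\ge t''$. Then $R'(I-R'')$ is a smoother of bandwidth $t^{1/\beta}$ and size $C(\kappa)\,t''/t$.
\item[(ii)] Let $\xi\le\mu_0\le1/\xi$, $0<|z|\le1$ and $|\arg z|\le5\pi/6$. Then $\mu_0\Sigma(z+\mu_0\Sigma)^{-1}$ is a smoother of bandwidth $|z|^{-1/\beta}$ and size $C(\kappa,\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be the stated bandwidth, let $g(v)$ be the symbol at $\omega=kv$, and put $\varrho=(k^{-2}+|v|^2)^{1/2}$. We claim that, with $c$ of the stated size,
\begin{equation}\label{eq:derivs}
|g|\le c\min\{1,\varrho^{-\beta}\},\qquad|\partial^\mm g|\le c\varrho^{-|\mm|}\min\{\varrho^\beta,\varrho^{-\beta}\}\quad(1\le|\mm|\le d+2).
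\end{equation}
In (i), write $g=e^{-\Phi'}(1-e^{-\Phi''})$. By Assumption~\ref{ass}, $\Phi'$ is comparable to $(t'/t)\varrho^{-\beta}$ and $|\partial^\mm\Phi'|\le C(t'/t)\varrho^{-\beta-|\mm|}$, and likewise for $\Phi''$. So every term of $\partial^\mm g$ is bounded by $C(t''/t)\varrho^{-\beta-|\mm|}(1+\varrho^{-\beta})^{|\mm|}\exp(-\varrho^{-\beta}/C)$. In (ii), $g=\Phi/(1+\Phi)$ with $\Phi=\mu_0\lambda/z$. Here $|\Phi|$ is comparable to $\varrho^{-\beta}$ and $|1+\Phi|\ge(1+|\Phi|)/C$, so $|\partial^\mm g|\le C\varrho^{-|\mm|}|\Phi|/(1+|\Phi|)^2$. The bound on $|g|$ is immediate in both cases.

Since $\beta>d\ge2$, the right-hand sides in \eqref{eq:derivs} have integrals at most $Cc$, uniformly in $k$. Integration by parts gives the pointwise bound on $w$. For the gradient, decompose $g$ dyadically. The part with $|v|\le2$ contributes at most $Cck$ to $\|\nabla w\|_{L^1}$, and the part with $|v|$ of order $2^l$ at most $Cck\,2^{l(1-\beta)}$. These terms are summable.
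\end{proof}

\section{SGD analysis: proofs of Section~\ref{sec:conv}}\label{app:inner}

Fix an action $a$ and abbreviate $\mu=\mu(\cdot,a)$.

\begin{proof}[Proof of Theorem~\ref{thm:inner}(i)]
The operator $\Sigma_a$ is compact on $C(\cS)$ and self-adjoint on $L^2(\mu)$, with spectrum in $[0,\Lambda]$. The Fourier series of $\kappa$ shows that $\kappa$ is $4\eta$-H\"older. In particular, $\|\Sigma_av\|_\eta\le C\|v\|_{L^2(\mu)}$. For $t\le1$, the assertions follow from $\|R\|\le e^{t\|\Sigma_a\|}$ in either operator norm. Assume now $t\ge1$.

Let $z\ne0$ be such that $-z$ has distance at least $|z|/2$ from $[0,\Lambda]$, and put $v=z(z+\Sigma_a)^{-1}f$. We show
\begin{equation}\label{eq:resolvent}
\|v\|_\infty\le C\|f\|_\infty,\qquad\|v\|_\eta\le C\|f\|_\eta,\qquad\|v\|_\infty\le C|z|^{\eta/\beta}\|f\|_\eta.
\end{equation}
If $|z|$ is bounded away from zero, this follows from $\|v\|_{L^2(\mu)}\le2\|f\|_{L^2(\mu)}$ and $v=f-z^{-1}\Sigma_av$.

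For small $|z|$ we freeze the coefficient $\mu$, as in elliptic theory. Let $|v|$ be maximal at $s_0$, and put $\mu_0=\mu(s_0)$ and $J=\mu_0\Sigma(z+\mu_0\Sigma)^{-1}$. The equation $(z+\mu_0\Sigma)v=zf+\Sigma((\mu_0-\mu)v)$ gives
\begin{equation}\label{eq:freeze}
v=(I-J)f+J\big[(1-\mu/\mu_0)v\big].
\end{equation}
By Lemma~\ref{lem:smoother}(ii), $J$ is a smoother of bandwidth $k=|z|^{-1/\beta}$. Its kernel has integral $1+\mathcal O(|z|)$. Consequently $J$ is uniformly bounded in both norms, and
\[
\|(I-J)f\|_\infty\le Ck^{-\eta}\|f\|_\eta,\qquad\|Jf\|_\eta\le Ck^\eta\|f\|_\infty.
\]
As $\mu$ is Lipschitz, the last term of \eqref{eq:freeze} has modulus at most $Ck^{-1}\|v\|_\infty\le\|v\|_\infty/2$ at $s_0$. Hence $\|v\|_\infty\le2\|(I-J)f\|_\infty$, which proves the first and third bounds in \eqref{eq:resolvent}. Then \eqref{eq:freeze} gives $\|v\|_\eta\le C\|f\|_\eta+Ck^\eta\|v\|_\infty\le C\|f\|_\eta$.

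Finally, let $q(w)=\prod_l(1-\epsilon_lw)$ and write $R=\frac1{2\pi i}\oint q(w)(w-\Sigma_a)^{-1}dw$ along the boundary of
\[
\{|w|\le1/t\}\cup\{|\arg w|\le\pi/4,\ |w|\le2\Lambda\}.
\]
On this contour \eqref{eq:resolvent} applies to $z=-w$. We have $|q|\le e$ on the small arc and $|q(w)|\le e^{-t|w|/5}$ elsewhere. Therefore $\oint|q(w)||w|^{h-1}|dw|\le Ct^{-h}$ for $h\in\{0,\eta/\beta\}$, and the three assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}(ii)]
Condition on $\cF_n$ and omit $n$ from step sizes and samples. Put $\epsilon_l=\alpha^{(l)}/|\cA|$ and $N^{(k)}=Q_n^{(k)}-\E Q_n^{(k)}$. The predictable variable $Z_l=r_{\max}+\|Q_n\|_\infty+\|Q_n^{(l)}\|_\infty$ bounds $|\delta_l|$. Let $Z=\max_l(\E Z_l^p)^{1/p}$, which is finite.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$. On it, $\Sigma_a$ is self-adjoint with $0\le\Sigma_a\le\Lambda$ and $\langle\Sigma_ag,g\rangle_{\mathcal H}=\|g\|^2_{L^2(\mu)}$. For $g\in\mathcal H$ put $g_l=\prod_{l<i<k}(I-\epsilon_i\Sigma_a)g$. Unrolling \eqref{eq:alg} gives
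\[
\langle N^{(k)}(\cdot,a),g\rangle_{\mathcal H}=\sum_{l<k}\Delta_l,
\]
where $\Delta_l$ is $\alpha^{(l)}\one_{\{a_l=a\}}\delta_l\,g_l(s_l)$ minus its conditional mean. From $\|g_{l-1}\|_{\mathcal H}^2\le\|g_l\|_{\mathcal H}^2-\epsilon_l\|g_l\|^2_{L^2(\mu)}$ we get $\|g_l\|_\infty\le C\|g\|_{\mathcal H}$. We also get that the deterministic numbers $v_l=\alpha^{(l)}\epsilon_l\|g_l\|^2_{L^2(\mu)}$ have sum at most $\bar\alpha\|g\|^2_{\mathcal H}$. With $\E_l$ the expectation given the past of step $l$,
\[
\E_l\Delta_l^2\le v_lZ_l^2,\qquad\E|\Delta_l|^p\le C(\bar\alpha\|g\|_{\mathcal H})^{p-2}v_lZ^p.
\]
Rosenthal's inequality \cite[Theorem 2.12]{hall} states that
\[
\E\Big|\sum_l\Delta_l\Big|^p\le C_p\,\E\Big(\sum_l\E_l\Delta_l^2\Big)^{p/2}+C_p\sum_l\E|\Delta_l|^p.
\]
Together with Minkowski's inequality and $\bar\alpha\le1$, it bounds the $L^p$-norm of $\sum_l\Delta_l$ by $C\sqrt{\bar\alpha}\,Z\|g\|_{\mathcal H}$.

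Apply this to $g=\kappa(\cdot-s)$ and to $g=\kappa(\cdot-s)-\kappa(\cdot-s')$. The latter has squared norm $2(\kappa(0)-\kappa(s-s'))\le C\dist(s,s')^{4\eta}$. Kolmogorov's criterion \cite[Theorem I.2.1]{revuz} converts an $L^p$-bound $c\dist(s,s')^{2\eta}$ on the increments of a continuous field into an $L^p$-bound $Cc$ on its H\"older seminorm of any fixed order below $2\eta-d/p=3\eta/2$. Summing over the actions, we obtain
\[
X:=\max_k\big(\E\|N^{(k)}\|_\eta^p\big)^{1/p}\le C\sqrt{\bar\alpha}\,Z,
\]
where $C$ now depends on $|\cA|$. Part (i), applied to $\E Q_n^{(l)}$, gives $Z\le C(r_{\max}+\|Q_n\|_\infty)+X$. For small $\alpha_*$ the term $X$ can be absorbed on the left.
\end{proof}

\section{Divergence: details and proofs of Section~\ref{sec:div}}\label{app:div}

Sampling is uniform in this appendix. On functions of the first two coordinates, $\Sigma$ has the symbol $\lambda(\omega_1,\omega_2,0,\dots,0)$. This symbol satisfies Assumption~\ref{ass} in dimension two with the same $\beta>2$. We use Lemma~\ref{lem:smoother} in that dimension.

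\subsection{Overshoot under warm starts}

Fix a unit vector $v\in\R^2$. For a product $R$ of length $t\ge1$, let $g$ be the kernel of $I-R$. Its \emph{step response} is
\[
S(\tau)=\int g(x)\one_{\{x\cdot v<\tau\}}\,dx.
\]
This is the fit to the indicator of a half-plane with inward normal $v$, evaluated at depth $\tau$. It is bounded by a constant $C$. Because of the warm start, we need an overshoot for mixtures of step responses of different lengths.

\begin{lemma}\label{lem:gibbs}
There are $c_2\in(0,1)$ and $C_2\ge1$, depending only on $\kappa$, with the following property. Let $S_l$ be finitely many step responses with lengths $t(l)\ge1$. Let $T\ge C_2$, and let the weights $p_l\ge0$ satisfy
\[
\sum_lp_l\le2,\qquad\sum_{t(l)\le T}p_l\ge\frac12,\qquad\sum_{t(l)\le xT}p_l\le8x\quad(0<x<1).
\]
Then $\sum_lp_l(S_l(\tau)-1)\ge c_2$ for some $\tau\in[0,C_2T^{-1/\beta}]$.
\end{lemma}

\begin{proof}
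Fix $\nu\in(2,\min\{\beta,4\})$ and let $Z$ have the Gamma distribution with shape $\nu$ and scale $1$. Then
\[
f(\omega):=\E\sin(\omega Z)=(1+\omega^2)^{-\nu/2}\sin(\nu\arctan\omega),\qquad\int_0^\infty\frac{f(\omega)}\omega\,d\omega=\frac\pi2.
\]
Since $2<\nu<4$, there is $\omega_0$ such that $f(\omega)\le-c\omega^{-\nu}$ for $\omega\ge\omega_0$. Fourier inversion gives $S(\tau)=\frac12(1-R(0))+\frac1\pi\int_0^\infty(1-R(\omega v))\frac{\sin\omega\tau}\omega\,d\omega$. For $0<s\le1$ it follows that
\[
\E S(sZ)-1=-\frac{R(0)}2-\frac1\pi\int_0^\infty R(\omega v/s)\frac{f(\omega)}\omega\,d\omega.
\]
Put $u=ts^\beta$. By \eqref{eq:symbol}, $\exp(-Cu\omega^{-\beta})\le R(\omega v/s)\le\exp(-cu\langle\omega\rangle^{-\beta})$. The term $R(0)$ and the range $\omega\le\omega_0$ therefore contribute at least $-Ce^{-cu}$. The remaining range contributes a nonnegative amount, which is at least $cu^{-\nu/\beta}$ once $u^{1/\beta}\ge\omega_0$. Hence there are $u_0,c_0>0$ with
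\[
\E S(sZ)-1\ge c_0u^{-\nu/\beta}\qquad(u\ge u_0).
\]
For a small $x$ choose $s^\beta=u_0/(xT)$, which is at most $1$ if $C_2\ge u_0/x$. Lengths above $T$ contribute positively, and lengths in $(xT,T]$ have $u\in(u_0,u_0/x]$. Thus
\[
\E\sum_lp_l(S_l(sZ)-1)\ge\Big(\frac12-8x\Big)c_0(x/u_0)^{\nu/\beta}-Cx.
\]
Since $\nu<\beta$, we can fix $x$ so that the right-hand side is at least $2c_2$ for some $c_2\in(0,1)$. The sum is uniformly bounded, so discarding $\{Z>z_0\}$ for a large constant $z_0$ loses at most $c_2$. Some $\tau\le sz_0$ then has the required property.
\end{proof}

\subsection{From overshoot to exponential growth}

Fix an integer $m>32/c_2$. Let $(t_n)$ be nondecreasing with $t_0\ge C_2$, and put $\sigma_n=t_n^{-1/\beta}$. Let $S_{j,n}$ be the step response of $R_n\cdots R_j$.

\begin{lemma}\label{lem:growth}
Let $(h_n)$ be nondecreasing with $h_0=1$ and $h_n=0$ for $n<0$. Put $F_n=\max_{0\le j\le n}2^{(n-j)/m}h_j$. Suppose that, for all $n\ge1$ and $0\le\tau\le C_2\sigma_n$,
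\begin{equation}\label{eq:scalar}
h_{n+1}\ge\sum_{j=1}^n(h_{j-1}-h_{j-2})S_{j,n}(\tau)-\frac{c_2}8F_n.
\end{equation}
Then $h_n\ge F_n/4\ge2^{n/m}/4$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Call $r$ a \emph{record} if $F_r=h_r$. The index $0$ is a record, and between records $F_n$ grows by the factor $2^{1/m}$ per step. It suffices to show that each record $r$ is followed by another within $2m$ steps. Suppose not. Then $h_j\le F_j\le2^{(j-r)/m}h_r$ for $0\le j\le r+2m$.

Call $i\in(r,r+m]$ \emph{calm} if $h_i-h_{i-l}\le4h_rl/m$ for all $l\ge1$. Working from right to left, we can cover the other indices by disjoint intervals $(i-l,i]$ that violate this inequality. Since $h_{r+m}\le2h_r$, their total length is at most $m/2$. So at least $m/2$ indices are calm.

Let $i$ be calm and $n=i+1$. For $1\le l\le n$ put
\[
p_l=\frac{h_{n-l}-h_{n-l-1}}{h_r},\qquad t(l)=t_{n-l+1}+\dots+t_n.
\]
Let $l_*=\min\{n,2m\}$ and $T=t(l_*)\ge t_n$. The total weight is $h_i/h_r\le2$. The weight of $\{l\le l_*\}$ is $(h_i-h_{i-l_*})/h_r\ge1/2$, because $i-l_*$ is $-1$ or at most $r-m$. As $(t_n)$ is nondecreasing, $t(l)/l$ is nonincreasing. For $x<1$, the inequality $t(l)\le xT$ therefore forces $l\le2mx$. By calmness, these $l$ have weight at most $8x$.

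Lemma~\ref{lem:gibbs}, inequality \eqref{eq:scalar} and $F_n\le4h_r$ now give $h_{i+2}\ge h_i+c_2h_r/2$. Summing over the calm indices yields $mc_2h_r/4\le2h_{r+m+2}\le8h_r$. This contradicts the choice of $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}

\paragraph{Parameters.}
The integer $m$ has been fixed. We choose $\phi$ small and then $M$ large. Constants $C$ depend only on $\kappa$ and on fixed cutoff functions. Constants in $\mathcal O(\cdot)$ may also depend on $m$ and $\phi$, but not on $M$, $b$, $n$ or the schedule.

All matrices of the MDP have norm at most $bM$. If $V$ is bounded by one and $1$-Lipschitz, then $y\mapsto\chi(y)\E[(\chi V)(\zeta Ay)]$ is $C_3bM$-Lipschitz for an absolute constant $C_3\ge1$. By Kantorovich duality, the MDP is $L$-Lipschitz for $b=L/(C_3M)$. The same formula shows that $P$ preserves $C^\infty$. Set $c_-=(C_3M^4)^{-\beta}$ and $\gamma_0=1-1/M$. With $\sigma_{-1}=\sigma_0$ and $\varrho_n=M^2\sigma_n$, the hypotheses give $t_0\ge C_2$ and
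\begin{equation}\label{eq:scales}
b\ge M^3,\qquad b^3\varrho_0\le1,\qquad\sigma_n\le\sigma_{n-1}\le b\sigma_n/M^3.
\end{equation}

Fix a smooth $\psi:\R^2\to[0,1]$ that equals $1$ within distance $1/2$ of $(0,2)$ and $0$ beyond distance $1$. For all actions except stop, let $\Psi$ equal $\psi(y/\varrho_0)$ at states whose first two coordinates are $\pp+y$, $|y|<2$. Let $\Psi=0$ otherwise. Rewards vanish, so the algorithm is positively homogeneous and we may take $\varepsilon=1$. The stop component remains zero, whence $V_n\ge0$.

In Steps 1 to 4 we prove the following deterministic statement about \eqref{eq:cycle}:
\begin{equation}\label{eq:claim}
\text{if }\|N_n\|_\infty\le\|Q_n\|_\infty/M\text{ for all }n,\text{ then }\|Q_n\|_\infty\ge2^{n/m}/16\text{ for all }n.
\end{equation}

\paragraph{Targets.}
Write $f^\pp(y)=f(\pp+y,0,\dots,0)$ and $\bar V_n^\pp(z)=\E_\zeta[(\chi V_n^\pp)(\zeta z)]$, and likewise for $\qq$. The target $Y_n=T^*Q_n$ depends only on the first two coordinates. For the actions other than stop it equals
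\begin{equation}\label{eq:targets}
\begin{aligned}
&\gamma\chi(y)\bar V_n^\qq(by)&&\text{at }\pp+y,\\
&\gamma\chi(y)\bar V_n^\pp(uD_xy)\ \text{ (read)},\qquad\gamma\chi(y)\bar V_n^\qq(bD_xy)\ \text{ (hold)}&&\text{at }\qq+y,
\end{aligned}
\end{equation}
for $|y|<2$, and it vanishes elsewhere. Substituting $w=\zeta z$ and differentiating the density of $\zeta$ gives, at both centers,
\begin{equation}\label{eq:loglip}
|\nabla\bar V_n(z)|=\mathcal O(\|Q_n\|_\infty/|z|).
\end{equation}

\paragraph{Cones and levels.}
Let $\Gamma(l)$ be the double cone of points at angle at most $\phi+l\theta$ from the vertical axis. Put $\Omega_1=\Gamma(0)$ and $\Omega_0=\R^2\setminus\Gamma(2)$. Let $E_1=\R^2$ and let $E_0$ be the horizontal axis. Multiplication by $\zeta$ rotates by at most $\theta$, and $|y|\le|D_xy|\le M|y|$. As $x$ ranges over $[-\phi-\theta,\phi+\theta]$, the following holds.
\begin{itemize}
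\item[(G0)] If $y\in\Omega_0$, the rotated vector stays at angle at least $\theta$ from the vertical axis. Hence $D_xy$ is within angle $\mathcal O(1/M)$ of $E_0$.
\item[(G1)] If $y\in\Omega_1\setminus\{0\}$, the rotated vector takes every angle in $[-\theta,\theta]$ from the vertical axis. Hence $\pm D_xy$ comes within angle $\mathcal O(1/M)$ of every direction.
\end{itemize}
For $i\in\{0,1\}$ define
\[
h_n^i=\max_{0\le j\le n}\ \max_{E_i}\bar V_j^\pp,\qquad c_n^i=\max\{\bar V_n^\pp(z):z\in E_i,\ |z|\le2\varrho_{n-1}\},
\]
with value zero for $n<0$. Then $h_0^i=c_0^i=i$. Let $\ell_n^1$ be the supremum of $V_n^\qq$ on $\{\varrho_{n-1}\le|y|\le2\}$, and let $\ell_n^0$ be its supremum on the part of this set in $\Omega_0$. Then $\ell_0^i=0$. Define $F_n$ from $h_n=h_n^1$ as in Lemma~\ref{lem:growth}. Since $F_{n+1}\ge2^{1/m}F_n$,
\[
\sum_{j\le n}F_j\le2mF_n.
\]
Errors $\mathcal O(F_j/M)$ thus sum to $\mathcal O(F_n/M)$. We use this repeatedly.

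\paragraph{Memory kernels.}
For $j\le n$ let $W_{j,n}=R_n\cdots R_{j+1}(I-R_j)$, with kernel $w_{j,n}$. By Lemma~\ref{lem:smoother}(i), it is a smoother of bandwidth $k=t^{1/\beta}\ge1/\sigma_n$ and size $Ct_j/t$, where $t=t_j+\dots+t_n$. Since $\beta>2$, we have $kt_j/t\le1/\sigma_n$ and $k^2t_j/t\le\sigma_j^{-2}$. Together with \eqref{eq:symbol}, this gives three properties.
\begin{itemize}
\item[(W1)] $|w_{j,n}(x)|\le Ck^2(1+k|x|)^{-4}$ and $\int w_{j,n}=\one_{\{j=n\}}+\mathcal O(\sigma_n)$.
\item[(W2)] $\|\nabla w_{j,n}\|_{L^1}\le C/\sigma_n$, and $|w_{j,n}|$ has integral at most $Ch/\sigma_n$ over any strip of width $h$.
\item[(W3)] $|w_{j,n}|$ has integral at most $C/M^2$ over any ball of radius $2\sigma_j/M$ together with its periodic copies.
\end{itemize}

\paragraph{Step 1: a priori bounds.}
We show by induction that $\|Q_n\|_\infty\le BF_n$, where $B=4mC_4+1$ and $C_4=C_4(\kappa)$ bounds all $\|w_{j,n}\|_{L^1}$. This is true for $n=0$. Assume it up to $n$. Unrolling \eqref{eq:cycle} gives
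\[
Q_{n+1}=X_{n+1}+R_n\cdots R_0Q_0+\sum_{j\le n}R_n\cdots R_{j+1}N_j,\qquad X_{n+1}=\sum_{j\le n}W_{j,n}Y_j.
\]
The function $Q_0$ is $C/\varrho_0$-Lipschitz, so Lemma~\ref{lem:smoother}(i) bounds the second term by $C\sigma_0/\varrho_0=C/M^2$. The third term is $\mathcal O(F_n/M)$. Using (W2), we obtain
\begin{equation}\label{eq:rep}
\|Q_{n+1}-X_{n+1}\|_\infty=\mathcal O(F_n/M),\qquad\operatorname{Lip}(X_{n+1})\le Cm^2F_n/\sigma_n.
\end{equation}

All nonzero matrices in \eqref{eq:targets} have condition number at most $M$. Around either center, for $0<|y|\le2$ and all $y'\in\R^2$, it follows that
\[
|Y_j(y')-Y_j(y)|=\mathcal O\big(MF_j|y'-y|/|y|\big).
\]
Indeed, use \eqref{eq:loglip} if $|y'-y|\le|y|/10$, and boundedness otherwise. The kernels have first absolute moment at most $C\sigma_n$ by (W1). Since $\varrho_n=M^2\sigma_n$, we conclude that
\begin{equation}\label{eq:far}
Q_{n+1}=Y_n+\mathcal O(F_n/M)\qquad\text{at }\pp+y\text{ and }\qq+y,\quad\varrho_n\le|y|\le2.
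\end{equation}

Consider such a point $\qq+y$. Read targets are at most $h_n^1$. If $y\in\Omega_0$, they are at most $h_n^0+\mathcal O(F_n/M)$ by (G0) and \eqref{eq:loglip}. Hold targets use $V_n^\qq$ at $\zeta bD_xy$. This point has modulus at least $\varrho_{n-1}$ by \eqref{eq:scales}, and it lies in $\Omega_0$ if $y$ does. So $\ell_{n+1}^i\le\max\{h_n^i,\ell_n^i\}+\mathcal O(F_n/M)$. The same holds for earlier cycles, and summation gives
\begin{equation}\label{eq:upper}
\ell_{j+1}^i\le h_j^i+\mathcal O(F_j/M)\qquad(j\le n).
\end{equation}
For large $M$ it follows that $0\le Y_j\le2F_j$ outside the balls of radius $2\varrho_{j-1}/b\le2\sigma_j/M$ around the centers. Inside these balls, $Y_j\le BF_j$. By (W3) and \eqref{eq:rep},
\[
\|Q_{n+1}\|_\infty\le4mC_4F_n+\mathcal O(F_n/M)\le BF_{n+1}.
\]
This closes the induction. In particular, \eqref{eq:rep}--\eqref{eq:upper} hold for all $n$.

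\paragraph{Step 2: formation of the plateaus.}
We first show
\begin{equation}\label{eq:read}
V_{n+1}^\qq(y)\ge c_n^i-\mathcal O(F_n/M)\qquad(y\in\Omega_i,\ \varrho_n\le|y|\le b^3\varrho_n).
\end{equation}
Let $z$ attain $c_n^i$. Then $|z|\le2\varrho_{n-1}\le b|y|$. By (G0) or (G1), there are $u\in[-b,b]$ and $x$ such that $uD_xy$ has modulus $|z|$ and makes an angle $\mathcal O(1/M)$ with $z$. By \eqref{eq:loglip}, this angle changes $\bar V_n^\pp$ by $\mathcal O(F_n/M)$. Rounding $u$ and $x$ to the grids moves the point by at most $b^{-4}|y|\le\sigma_n/M$. This also costs $\mathcal O(F_n/M)$, by \eqref{eq:rep} for $Q_n$, or by the Lipschitz bound on $Q_0$ if $n=0$. Now \eqref{eq:read} follows from \eqref{eq:far}, $\chi(y)=1$ and $\gamma\ge1-1/M$.

Next let $n\ge1$, $y\in\Omega_i$ and $\varrho_n\le|y|\le20b\varrho_n$. For some hold action, $\zeta bD_xy$ lies in $\Omega_i$ for every value of $\zeta$. For $i=0$ any $x$ will do. For $i=1$ take the grid point closest to the rotation that makes $y$ vertical. The modulus of $\zeta bD_xy$ lies in $[\varrho_{n-1},b^3\varrho_{n-1}]$, so \eqref{eq:read} for the previous cycle applies there. With $\hat c_n^i=\max\{c_n^i,c_{n-1}^i\}$ we obtain
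\begin{equation}\label{eq:hold}
V_{n+1}^\qq(y)\ge\hat c_n^i-\mathcal O(F_n/M)\qquad(y\in\Omega_i,\ \varrho_n\le|y|\le20b\varrho_n).
\end{equation}
For $n=0$ this is contained in \eqref{eq:read}.

We now compare $\hat c_n^i$ with $h_n^i$. For $|z|\ge2\varrho_n$, estimate \eqref{eq:far} applies at $\pp+\zeta z$. Up to $\mathcal O(F_n/M)$ and cutoff factors, $\bar V_{n+1}^\pp(z)$ is thus the mean of $V_n^\qq(b\zeta\zeta'z)$, with $\zeta'$ an independent copy of $\zeta$. For $z\in E_i$ this mean is at most $\ell_n^i$. By \eqref{eq:upper},
\begin{equation}\label{eq:maxprinciple}
h_{n+1}^i\le\max\{c_{n+1}^i,\ h_n^i+\mathcal O(F_n/M)\}.
\end{equation}
For a lower bound take $|z|=2\varrho_n$, with $z$ vertical if $i=1$ and horizontal if $i=0$. All cutoff factors then equal one, and $b\zeta\zeta'z$ lies in $\Omega_i$ with modulus in $[\varrho_{n-1},b^3\varrho_{n-1}]$. So \eqref{eq:read} gives $c_{n+1}^i\ge c_{n-1}^i-\mathcal O(F_n/M)$, which is trivial for $n=0$. Hence $\hat c_{n+1}^i\ge\hat c_n^i-\mathcal O(F_n/M)$.

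Together with \eqref{eq:maxprinciple}, this shows that the nonnegative difference $h_n^i-\hat c_n^i$ increases by at most $\mathcal O(F_n/M)$ per cycle. It starts at zero and is therefore $\mathcal O(F_n/M)$. Combining \eqref{eq:upper} and \eqref{eq:hold}, we get
\begin{equation}\label{eq:plateau}
V_{n+1}^\qq(y)=h_n^i+\mathcal O(F_n/M)\qquad(y\in\Omega_i,\ \varrho_n\le|y|\le20b\varrho_n).
\end{equation}
Let $Y_j^\pp$ and $X_{n+1}^\pp$ refer to any action other than stop. By \eqref{eq:targets} and \eqref{eq:scales}, for $2\sigma_j/M\le|y|\le10\varrho_{j-1}$,
\begin{equation}\label{eq:pattern}
Y_j^\pp(y)=\mathcal O(F_j/M)+\begin{cases}h_{j-1}^1,&y\in\Gamma(-1),\\ h_{j-1}^0,&y\notin\Gamma(3).\end{cases}
\end{equation}
This includes $j=0$, where both levels vanish. In the next two steps we evaluate $W_{j,n}Y_j^\pp$ at points with $|y|\le5\varrho_n$. Modifying $Y_j^\pp$ by $\mathcal O(F_j)$ outside the annulus of \eqref{eq:pattern} changes such a value by $\mathcal O(F_j/M)$, by (W3) for the inner ball and (W1) for the exterior.

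\paragraph{Step 3: the outer level stays low.}
Let $y=\zeta z$ with $z\in E_0$ and $|z|\le2\varrho_n$. Every $y'\in\Gamma(3)$ satisfies $|y-y'|\ge|y'|/2$. By (W1), $\int_{\Gamma(3)}|w_{j,n}(y-y')|\,dy'\le C\phi$. Comparing $Y_j^\pp$ with the constant $h_{j-1}^0$, and using $Y_j\le2F_j$ on the annulus, gives
\[
X_{n+1}^\pp(y)\le h_{n-1}^0+Cm\phi F_n+\mathcal O(F_n/M).
\]
By \eqref{eq:rep}, the same bound holds for $c_{n+1}^0$. Insert it into \eqref{eq:maxprinciple} and sum, starting from $h_0^0=0$:
\begin{equation}\label{eq:low}
h_n^0\le Cm^2\phi F_n+\mathcal O(F_n/M).
\end{equation}

\paragraph{Step 4: overshoot at the edge of the cone.}
Let $e$ be a unit vector along an edge of $\Gamma(0)$, and let $v$ be the inward unit normal of this edge. Let $\mathcal B$ be the ball of radius $\sigma_n/\phi$ around $\sigma_n\phi^{-2}e$. For small $\phi$, the cone $\Gamma(0)$ coincides in $\mathcal B$ with the half-plane $\Pi=\{y':y'\cdot v\ge0\}$. Moreover, $\mathcal B\cap(\Gamma(3)\setminus\Gamma(-1))$ lies in a strip of width $8\theta\phi^{-2}\sigma_n=8\phi\sigma_n$.

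Fix $0\le\tau\le C_2\sigma_n$ and put $y=\sigma_n\phi^{-2}e+\tau v$. We replace $Y_j^\pp$ by $h_{j-1}^1\one_\Pi$ in $(W_{j,n}Y_j^\pp)(y)$. The two functions differ by at most $CmF_j$ everywhere. The exterior of $\mathcal B$ contributes at most $Cm\phi F_j$ by (W1), provided $\phi\le1/(2C_2)$. The strip contributes at most $Cm\phi F_j$ by (W2). The rest of $\mathcal B$ contributes at most $Cm^2\phi F_j+\mathcal O(F_j/M)$ by \eqref{eq:pattern}, \eqref{eq:low} and (W3).

We have $(W_{j,n}\one_\Pi)(y)=S_{j,n}(\tau)-S_{j+1,n}(\tau)$, with $S_{n+1,n}=0$. Summation by parts therefore gives
\[
X_{n+1}^\pp(y)\ge\sum_{j=1}^n(h_{j-1}^1-h_{j-2}^1)S_{j,n}(\tau)-Cm^3\phi F_n-\mathcal O(F_n/M).
\]
Since $|\zeta y-y|\le\phi\sigma_n$ and $\chi(\zeta y)=1$, estimate \eqref{eq:rep} yields
\[
h_{n+1}^1\ge\bar V_{n+1}^\pp(y)\ge X_{n+1}^\pp(y)-Cm^2\phi F_n-\mathcal O(F_n/M).
\]
Choose $\phi$ so small that the terms containing $\phi$ total at most $c_2F_n/16$. Then choose $M$ so large that the remaining errors total at most $c_2F_n/16$. This proves \eqref{eq:scalar}, and Lemma~\ref{lem:growth} gives $h_n^1\ge F_n/4$. By \eqref{eq:plateau}, for large $M$,
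\[
\|Q_{n+1}\|_\infty\ge F_n/8\ge2^{(n+1)/m}/16,
\]
which is \eqref{eq:claim}.

\paragraph{Step 5: sampling noise.}
Here $r_{\max}=0$. Theorem~\ref{thm:inner}(ii) and Markov's inequality give
\[
\mathbb P\big(\|N_j\|_\infty>\|Q_j\|_\infty/M\mid\cF_j\big)\le(C_1M)^p\,\bar\alpha_j^{p/2}\le\bar\alpha_j^2
\]
for small $\alpha_*$, because $p>4$. So the hypothesis of \eqref{eq:claim} holds in all cycles $j<n$ with probability at least $\prod_{j<n}(1-\bar\alpha_j^2)$. On this event, continue the recursion with $N_j=0$ for $j\ge n$ and apply \eqref{eq:claim}. This proves \eqref{eq:div}. Requiring also $1-\alpha_*^2\ge2^{-1/(2m)}$ gives the bound on the expectation. Letting $n\to\infty$ in \eqref{eq:div} gives the last assertion. \qed

\end{document}
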